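\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[The optimal Gaussian majorant for linear functions]{The optimal Gaussian majorant for linear functions on large orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W=\Tr(AO)$, where $O$ is Haar distributed on $O(n,\mathbb{R})$ and $A$ is a real matrix with $\Tr(AA^\tp)=n$. We prove that once $n$ exceeds an absolute constant, which we do not compute, the density of $W$ is bounded on the whole line by $\omega_n$ times the standard normal density. The constant $\omega_n=1+\frac{3}{2n}+\OO(n^{-2})$ is explicit, and it is attained exactly when $A$ has rank one. For the same $n$, the matrices of rank one are the only maximizers of the total variation distance to the normal law. For large $n$ this replaces the bound $\frac{2\sqrt2}{n-1}$ of Fulman and R\"ollin by the best possible one, which is about $0.35/n$.
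\end{abstract}

\maketitle

\section{Introduction}

Fix a real $n\times n$ matrix $A$ with $\Tr(AA^\tp)=n$, draw $O$ from the Haar measure of $O(n,\mathbb{R})$, and put $W=\Tr(AO)$. Let $Z$ be standard normal, with density $\phi$. D'Aristotile, Diaconis and Newman \cite{DDN} showed that $W$ converges in law to $Z$, uniformly in $A$. Meckes \cite{Me} proved that $d_{TV}(W,Z)\le\frac{2\sqrt3}{n-1}$ and that the order $1/n$ is sharp. Fulman and R\"ollin \cite{FR} lowered this to $\frac{2\sqrt2}{n-1}$, which is the best bound uniform in $A$ that we know of in the literature.

An additive error of order $1/n$ gives little information about rare events. We prove a multiplicative bound. There is an absolute constant $n_0$ such that for $n\ge n_0$, every $A$ as above and every Borel set $E$,
\begin{equation}\label{mult}
\pp(W\in E)\le\omega_n\,\pp(Z\in E),
\end{equation}
where
\[ \omega_n=\sqrt{\frac2n}\,\frac{\Gamma(\frac n2)}{\Gamma(\frac{n-1}2)}\Big(1-\frac3n\Big)^{\frac{n-3}2}e^{3/2}=1+\frac3{2n}+\OO(n^{-2}). \]
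We also solve the extremal problem behind \cite{Me} and \cite{FR} exactly for each $n\ge n_0$:
\begin{equation}\label{tv}
d_{TV}(W,Z)\le\delta_n:=d_{TV}(\sqrt n\,O_{11},Z)=\frac{\ee|Z^4-6Z^2+3|}{8n}+\OO(n^{-2}).
\end{equation}
Numerically, $n\delta_n\to0.350\ldots$. Equality holds in \eqref{tv}, and $\omega_n$ is the smallest admissible constant in \eqref{mult}, if and only if $A$ has rank one. These statements form Theorem \ref{main}. We do not compute $n_0$. Some restriction on $n$ is needed in \eqref{mult}: for $n=3$ the density of $\Tr(O)$ is unbounded.

For an individual matrix the relevant quantity is
\[ \kappa=3-\ee W^4=\frac{6\Tr[(AA^\tp-I)^2]}{n(n-1)(n+2)}. \]
We show that the best constant in \eqref{mult} for a given $A$ is $1+\frac\kappa4+\OO(\kappa/n+n^{-K})$, for any fixed $K$ and large $n$. Similarly, the relative entropy of $W$ with respect to $Z$ is $\frac{\kappa^2}{48}+\OO(\kappa^2/n+n^{-K})$.

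Two special cases have been studied closely. When $A$ has rank one, $W$ is a coordinate of a uniform point on a sphere, and its density is explicit. Diaconis and Freedman \cite{DF} bounded total variation in this setting by maximizing the ratio of the densities; see also Khokhlov \cite{Kh}. Inequality \eqref{mult} says that the ratio for one spherical coordinate controls every linear function on the group. When $A=I$, convergence in total variation is faster than any power of $n$, by work of Stein \cite{St}, Johansson \cite{J}, and Courteaut and Johansson \cite{CJ}; sharper results for single traces are in \cite{CJL} and, for the unitary group, \cite{Ir}. For general $A$ on the unitary group, Keating, Mezzadri and Singphu \cite{KMS} gave rates depending on the largest singular value. These results on traces and on general $A$ concern additive errors.

In the language of information theory, \eqref{mult} is a central limit theorem in R\'enyi divergence of infinite order. For sums of independent variables, limit theorems in R\'enyi divergence are due to Bobkov, Chistyakov and G\"otze \cite{BCG} for finite order, and to Bobkov and G\"otze \cite{BG} for infinite order. Like them, we study the function $R_A(t)=e^{-t^2/2}\ee e^{tW}$ and exponentially tilted laws. Here there is no product structure, and a further difficulty arises when $A$ is nearly orthogonal. Then $R_A(t)$ stays near $1$ until $t\approx n/2$, where a transition of Gross--Witten type \cite{GW} occurs. So the density must be bounded, with relative error smaller than $1/n$, at points where it is as small as $e^{-n^2/8}$.

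The paper is arranged as follows. Section \ref{zonal} studies $R_A$ by means of zonal polynomials. Section \ref{lap} uses the Laplacian of the group to pass from $R_A$ to the density. Section \ref{results} proves the main results.

Throughout, $C$, $c>0$ and the constants in $\OO(\cdot)$ may depend on parameters that are declared fixed, but not on $n$, $A$ or the point of evaluation. We assume that $n$ exceeds a threshold depending only on those parameters, and $o(1)$ is uniform in the same sense. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

\section{Zonal polynomials and the Laplace transform}\label{zonal}

The law of $W$ is symmetric and depends only on the singular values of $A$. So we take $A=\mathrm{diag}(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n\ge0$, and note that $|W|\le n$. Put
\[ X=A^2,\qquad Y=X-I,\qquad D=\Tr Y^2,\qquad R_A(z)=e^{-z^2/2}\ee e^{zW}\quad(z\in\mathbb{C}). \]
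Then $\Tr Y=0$ and $D\le n(n-1)$, with equality exactly for rank one. We define $\kappa=6D/(n(n-1)(n+2))$, so that $\kappa\le6/(n+2)$.

We recall some standard facts from \cite[Chapters VI and VII]{Mac} and \cite[Chapter 7]{Mu}. Let $p_j$ be the power sums, $Z_\lambda$ the zonal polynomials, $\ell(\lambda)$ the number of rows of $\lambda$, and $h(2\lambda)$ the hook product of the partition with doubled rows. Give the box $(i,j)$ the content $\ct(i,j)=2(j-1)-(i-1)$. The $Z_\lambda$ have nonnegative coefficients in the monomials, and
\begin{equation}\label{basic}
Z_\lambda(I_n)=\prod_{\square\in\lambda}(n+\ct\square),\qquad p_1^k=\sum_{|\lambda|=k}P(\lambda)Z_\lambda,\qquad P(\lambda)=\frac{2^{|\lambda|}|\lambda|!}{h(2\lambda)}.
\end{equation}
Set $\Omega_\lambda=Z_\lambda/Z_\lambda(I_n)$ if $\ell(\lambda)\le n$, and $\Omega_\lambda=0$ otherwise. With $w=z^2/2$, the expansion in \cite[Lemma 2.1]{FR} reads
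\begin{equation}\label{series}
\ee e^{zW}=\sum_{k\ge0}\rho_k(X)\frac{w^k}{k!},\qquad\rho_k=\sum_{|\lambda|=k}P(\lambda)\Omega_\lambda.
\end{equation}
From $Z_2=p_1^2+2p_2$ and $Z_{1,1}=p_1^2-p_2$ one finds $\ee W^4=3-\kappa$ and $\rho_2(Y)=-\kappa/3$. Also $\rho_1(Y)=0$.

The Pieri rule states that $p_1Z_\lambda=\sum_\nu q(\lambda,\nu)Z_\nu$, where $q\ge0$ and $\nu$ is obtained from $\lambda$ by adding a box. Evaluating at identity matrices of all large sizes gives
\begin{equation}\label{pieri}
\sum_\nu q(\lambda,\nu)=1,\qquad\sum_\nu q(\lambda,\nu)\ct(\nu/\lambda)=0.
\end{equation}
Let $\emptyset=\lambda^0\subset\lambda^1\subset\cdots$ be the Markov chain with transition matrix $q$. This is Kerov's growth process \cite{Ke}. By \eqref{basic}, $\lambda^k$ has law $P$, so $\rho_k=\ee\,\Omega_{\lambda^k}$. We write $\Pi_t$ for an independent Poisson variable with mean $t^2/2$.

Our first lemma controls $R_A$ on the real axis. Its convexity step is the argument of Sra \cite{Sra} and of McSwiggen and Novak \cite{MN}.

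\begin{lemma}\label{mono}
The function $R_A$ is nonincreasing on $[0,\infty)$, and in particular is at most $1$ there. If $t\|A\|\ge4n$, then $R_A(t)\le e^{-t\|A\|}$.
\end{lemma}

\begin{proof}
For the first claim we may assume by continuity that $X$ is positive definite. Then
\[ \Omega_\lambda(X)=\int_{O(n,\mathbb{R})}\prod_{i=1}^n\pi_i(VXV^\tp)^{\lambda_i}\,dV, \]
where $\pi_i$ is the ratio of the leading principal minors of orders $i$ and $i-1$. This is Harish-Chandra's integral for the spherical function. It is defined and convex for $\lambda\in\mathbb{R}^n$, and it is symmetric in the variables $\lambda_i-i/2$. A symmetric convex function is Schur convex. Hence adding a box in a higher row gives at least as large a value of $\Omega_\nu(X)$. Thus, for fixed $\lambda$, $\Omega_\nu(X)$ is a nondecreasing function of $\ct(\nu/\lambda)$. This includes row $n+1$, where $\Omega_\nu=0$.

As $p_1(X)=n$, the Pieri rule gives $n\Omega_\lambda(X)=\sum_\nu q(\lambda,\nu)(n+\ct(\nu/\lambda))\Omega_\nu(X)$. By \eqref{pieri} and Chebyshev's sum inequality,
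\[ \Omega_\lambda(X)-\sum_\nu q(\lambda,\nu)\Omega_\nu(X)=\frac1n\sum_\nu q(\lambda,\nu)\ct(\nu/\lambda)\Omega_\nu(X)\ge0. \]
So $\rho_k(X)$ is nonincreasing in $k$, and $R_A(t)=\ee\rho_{\Pi_t}(X)$ is nonincreasing in $t$.

For the last claim, use $a_1O_{11}\le a_1$ and apply the first claim, after scaling, to $\mathrm{diag}(0,a_2,\dots,a_n)$. This gives $R_A(t)\le\exp(ta_1-t^2a_1^2/(2n))$.
\end{proof}

The next lemma concerns $A=I$, for which $R_I(t)=\pp(\ell(\lambda^{\Pi_t})\le n)$. It rests on two published results. First, the identities of Basor and Ehrhardt \cite{BE} (see \cite[Lemma 1.1 and Proposition 1.2]{CJ}), applied to the symbol $e^{z(\zeta+1/\zeta)}$ on both components of the group, give
\begin{equation}\label{fred}
R_I(z)=\tfrac12\det(1+\KK_z)+\tfrac12\det(1-\KK_z),\qquad\KK_z=\big(J_{n+i+j}(2z)\big)_{i,j\ge0},
\end{equation}
where $J_\nu$ is the Bessel function. Second, by the hook formula and the Robinson--Schensted correspondence, $\ell(\lambda^m)$ is distributed as the length of the longest increasing subsequence of a uniform fixed point free involution of $2m$ letters. Baik and Rains \cite[Theorem 3.1]{BR} proved that
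\begin{equation}\label{tw}
\big(\ell(\lambda^m)-2\sqrt{2m}\big)/(2m)^{1/6}\quad\text{converges in law as }m\to\infty.
\end{equation}

\begin{lemma}\label{trace}
Fix $\epsilon,\sigma,K>0$.
\begin{enumerate}
\item If $m\le n^2/64$, then $\pp(\ell(\lambda^m)>n)\le Ce^{-cn}$.
\item There is $\sigma_\epsilon>0$, depending only on $\epsilon$, with $R_I(n/2+\sigma_\epsilon n^{1/3})\le\epsilon$.
\item If $n/50\le t\le n/2+\sigma n^{1/3}$ and $|s|\le n^{1/10}$, then $\operatorname{Re}R_I(t+is)\le1+Cn^{-K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|J_\nu(2t)|\le t^\nu/\nu!$ for $t>0$, we have $\|\KK_{n/4}\|_1\le C(e/4)^n$. Hence $1-R_I(n/4)\le C(e/4)^n$. As $\pp(\Pi_{n/4}\ge n^2/64)\ge1/2$, part 1 follows. Part 2 follows from \eqref{tw}, because $\sqrt{2\Pi_t}-t$ is tight.

For part 3 we first bound $R_I$ on the disc $|z-t|\le n^{1/3}$. Write $J_\nu(2z)$ as the mean of $e^{z(\zeta-1/\zeta)}\zeta^{-\nu}$ over $\zeta=\exp(n^{-1/3}+iu)$, $|u|\le\pi$. On this circle
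\[ \operatorname{Re}\big[z(\zeta-1/\zeta)\big]\le2n^{-1/3}\operatorname{Re}z+C-cn^{2/3}u^2+Cn^{1/3}|u|. \]
Therefore $|J_{n+j}(2z)|\le Cn^{-1/3}\exp(-jn^{-1/3})$ for $j\ge0$, so $\Tr\KK_z$ and $\|\KK_z\|_2$ are bounded. The inequality $|\det(1\pm\KK)|\le\exp(|\Tr\KK|+\|\KK\|_2^2/2)$ shows that $g=1-R_I$ is bounded on the disc.

Let $Q$ be the Taylor polynomial of $g$ at $t$ of degree $\lceil6K\rceil$. By Cauchy's estimates, $|g-Q|\le Cn^{-K}$ for $|z-t|\le n^{1/6}$. By Lemma \ref{mono}, $0\le g\le g(t)$ on $[t-n^{1/6},t]$, so $|Q|\le g(t)+Cn^{-K}$ there. All norms on the polynomials of a fixed degree are equivalent. After rescaling by $n^{1/6}$, this gives
\[ |Q(t+is)-g(t)|\le C|s|n^{-1/6}\big(g(t)+n^{-K}\big). \]
Hence $\operatorname{Re}g(t+is)\ge(1-Cn^{-1/15})g(t)-Cn^{-K}\ge-Cn^{-K}$.
\end{proof}

We will see that dividing \eqref{series} by $e^w$ has nearly the effect of replacing $X$ by $Y$. Lemma \ref{coef} estimates the terms of the resulting series. Its last part is the familiar leading order of the Weingarten calculus.

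\begin{lemma}\label{coef}
For $1\le k\le n/4$ write $\rho_k=\sum_{|\nu|=k}c_\nu p_\nu$. Then
\begin{enumerate}
\item $\sum_\nu|c_\nu|\,(n/(4k))^{k-\ell(\nu)}\le(2/n)^k$;
\item $|\rho_k(Y)|\le(Ck\kappa)^{k/2}$, with $C$ absolute;
\item for fixed $k$, up to an error $\OO(\kappa^{k/2}n^{-1/2})$, the number $\rho_k(Y)/k!$ equals $(-\kappa/6)^{j}/j!$ if $k=2j$, and equals $0$ if $k$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\partial_i=\partial/\partial p_i$, the Laplace--Beltrami operator
\[ \LL=\sum_{i,j\ge1}ij\,p_{i+j}\partial_i\partial_j+\frac12\sum_{i,j\ge1}(i+j)p_ip_j\partial_{i+j}+\frac12\sum_{i\ge1}i(i-1)p_i\partial_i \]
satisfies $\LL Z_\lambda=(\sum_{\square\in\lambda}\ct\square)Z_\lambda$; see \cite{Sta}. Let $\mathcal T$ be the linear map $Z_\lambda\mapsto\Omega_\lambda$. It commutes with $\LL$, and $\rho_k=\mathcal Tp_1^k$. By the Pieri rule, $p_1\mathcal T=\mathcal T(np_1+[\LL,p_1])$ in degrees below $n$. Also $[\LL,p_1]p_1^{k-1}=\frac2k\LL p_1^k$. Hence
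\begin{equation}\label{rec}
\big(n+\tfrac2k\LL\big)\rho_k=p_1\rho_{k-1}.
\end{equation}
Give $\sum u_\nu p_\nu$ the norm $\sum|u_\nu|y^{|\nu|-\ell(\nu)}$, where $y=n/(4k)\ge1$. Multiplication by $p_1$ is an isometry. If $|\nu|=j$, the coefficients of $\LL p_\nu$ are nonnegative with sum $j(j-1)$, and the number of parts changes by at most one. So $\frac2{nj}\LL$ has norm at most $1/2$ in each degree $j\le k$. Iterating \eqref{rec} proves part 1.

If $\nu$ has a part equal to $1$, then $p_\nu(Y)=0$. Otherwise $|p_\nu(Y)|\le D^{k/2}$ and $k-\ell(\nu)\ge k/2$, with equality only for $\nu=(2^{k/2})$. This proves part 2. It also shows that the terms with $\nu\ne(2^{k/2})$ contribute $\OO(\kappa^{k/2}n^{-1/2})$ in part 3.

Finally, let $c_{i,j}$ be the coefficient of $p_1^ip_2^j$ in $\rho_k$, where $k=i+2j$, and let it be $0$ if an index is negative. By \eqref{rec} and part 1,
\[ nc_{i,j}+\tfrac2k(i+2)(i+1)c_{i+2,j-1}=c_{i-1,j}+\OO(n^{-k-j}). \]
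Induction on $k$, and then on $j$, gives $c_{i,j}=(-1)^j\frac{k!}{i!\,j!}n^{-k-j}(1+\OO(1/n))$. Taking $i=0$ completes the proof.
\end{proof}

Terms of high degree are handled by the following bound, which uses no cancellation between different partitions.

\begin{lemma}\label{abs}
For $v>0$,
\[ \sum_{k\ge0}\frac{v^k}{k!}\,\ee|\Omega_{\lambda^k}(Y)|\le\exp\big(C(v^2D/n^2)^{2/3}\big). \]
\end{lemma}

\begin{proof}
Assume $D>0$. Taking the product in \eqref{basic} column by column gives $Z_\mu(I_n)\ge(n/e)^{|\mu|}$ for $\ell(\mu)\le n$. Put $y=ev/n$ and $F_\mu=(2y)^{|\mu|}Z_\mu/h(2\mu)$, so that $\sum_\mu F_\mu=e^{yp_1}$. It suffices to bound $\sum_\mu|F_\mu(Y)|$.

For $u>0$ write $Y=Y_1\oplus Y_2$, where $Y_2$ holds the eigenvalues of modulus at most $1/(2u)$. Then $|p_1(Y_2)|\le\|Y_1\|_1\le2uD$, and so $|p_j(Y_2)|\le D(2u)^{2-j}$ for all $j\ge1$. In the branching rule $F_\mu(Y)=\sum_\nu F_{\mu/\nu}(Y_1)F_\nu(Y_2)$, the skew functions have nonnegative monomial coefficients \cite[VI.7 and VI.10]{Mac}. Summing this rule over $\mu$, as an identity of symmetric functions, gives $\sum_\mu F_{\mu/\nu}=e^{yp_1}$. Consequently
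\[ \sum_\mu|F_\mu(Y)|\le e^{2yuD}\sum_\nu|F_\nu(Y_2)|. \]
The Cauchy identity and \eqref{basic} give
\[ \sum_\nu\frac{u^{2|\nu|}Z_\nu(Y_2)^2}{h(2\nu)}=\exp\sum_{j\ge1}\frac{u^{2j}p_j(Y_2)^2}{2j}\le e^{Cu^4D^2},\qquad\sum_\nu\frac{(2y/u)^{2|\nu|}}{h(2\nu)}=e^{2y^2/u^2}. \]
By the Cauchy--Schwarz inequality, $\log\sum_\mu|F_\mu(Y)|\le2yuD+Cu^4D^2+y^2/u^2$. Now choose $u$ with $u^2D=(y^2D)^{1/3}$.
\end{proof}

We can now expand $R_A$ near the real axis.

\begin{lemma}\label{expand}
Fix $L>0$ and an integer $m\ge1$. Suppose that $|z|\le n/20$, $|\operatorname{Im}z|\le n^{1/10}$ and $\kappa|z|^4\le L$. Then
\begin{align}
R_A(z)&=\sum_{k<m}\rho_k(Y)\frac{w^k}{k!}+\OO\big((\kappa|z|^4)^{m/2}+e^{-\sqrt n}\big),\label{taylor}\\
R_A(z)&=e^{-\kappa z^4/24}+o(1)\,\kappa|z|^4+\OO(e^{-\sqrt n}).\label{quartic}
\end{align}
\end{lemma}

\begin{proof}
For symmetric matrices $X$ and $S$ one has \cite[Chapter 7]{Mu}
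\[ \int_{O(n,\mathbb{R})}e^{\Tr(XVSV^\tp)}dV=\sum_\lambda\frac{P(\lambda)}{|\lambda|!}\Omega_\lambda(X)Z_\lambda(S). \]
The left side for $X=I+Y$ is $e^{\Tr S}$ times the left side for $Y$. Compare the coefficients of $Z_\lambda(S)$ for $\ell(\lambda)\le n$, using the Pieri rule, and insert the result in \eqref{series}. This yields the following form of the generalized binomial theorem (compare Bingham \cite{Bi}):
\[ R_A(z)=e^{-w}\sum_{k,j\ge0}\frac{w^{k+j}}{k!\,j!}\,\ee\big[\Omega_{\lambda^k}(Y)\,\mathbf 1\{\ell(\lambda^{k+j})\le n\}\big]. \]
The sum converges absolutely, since $|\Omega_\mu(Y)|\le\|Y\|^{|\mu|}\le n^{|\mu|}$.

Let $k_0=\lfloor n^{3/4}\rfloor$. Note that $|w|-\operatorname{Re}w=(\operatorname{Im}z)^2\le n^{1/5}$ and $|w|^2D/n^2\le Cn$. By Lemma \ref{abs} with $v=2|w|$, the terms with $k>k_0$ contribute at most $2^{-k_0}\exp(n^{1/5}+Cn^{2/3})$.

For $k\le k_0$ we drop the indicator. When $j\le n^2/100$ we use part 1 of Lemma \ref{trace}. For larger $j$ we use that a Poisson variable of mean $|w|\le n^2/800$ exceeds $n^2/100$ with probability at most $e^{-cn^2}$. The total cost is at most $C(k_0+1)n^{3k_0}\exp(n^{1/5}-cn)$. Thus
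\[ R_A(z)=\sum_{k\le k_0}\rho_k(Y)\frac{w^k}{k!}+\OO(e^{-\sqrt n}). \]
By part 2 of Lemma \ref{coef}, the $k$th term has modulus at most $(C\kappa|z|^4/k)^{k/2}$ for $k\ge1$. This proves \eqref{taylor}.

Now compare with the expansion of $e^{-\kappa z^4/24}=e^{-\kappa w^2/6}$ in powers of $w$. The terms $k=0,1$ agree. For each fixed $k\ge2$ the terms differ by $\OO(\kappa|z|^4n^{-1/2})$, by part 3 of Lemma \ref{coef}. After division by $\kappa|z|^4$, the terms with $k\ge2$ of both series are dominated by a fixed summable sequence. This proves \eqref{quartic}.
\end{proof}

\section{The Laplacian and tilted Haar measure}\label{lap}

For $a<b$ let $\Xi_{ab}=E_{ab}-E_{ba}$, where the $E_{ab}$ are matrix units, and let $\partial_{ab}$ be the derivative along $u\mapsto Oe^{u\Xi_{ab}}$. Put
\[ \Delta=\sum_{a<b}\partial_{ab}^2,\qquad\nabla f\cdot\nabla g=\sum_{a<b}\partial_{ab}f\,\partial_{ab}g. \]
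This $\Delta$ is twice the Laplacian of \cite{FR}. For any real matrix $M$,
\begin{equation}\label{casimir}
\sum_{a<b}\Xi_{ab}M\Xi_{ab}=M^\tp-(\Tr M)I,\qquad\sum_{a<b}\Tr(M\Xi_{ab})\,\Xi_{ab}=M^\tp-M.
\end{equation}
Write $N=AO$ and $G=|\nabla W|^2$. From \eqref{casimir},
\begin{gather}
\Delta W=-(n-1)W,\qquad G=\tfrac12\|N-N^\tp\|_2^2=n-\Tr N^2,\notag\\
\Delta G=2n(n-2)-2(n-1)G+2W^2,\label{lapG}\\
|\nabla G|^2=2\|N^2-(N^\tp)^2\|_2^2\le16\|A\|^2G.\label{gradG}
\end{gather}
The first line is the input to Stein's method in \cite{FR}.

For $t\ge0$ let $\ee_tf=\ee[fe^{tW}]/\ee e^{tW}$, and put
\[ \DD f=\frac1n\nabla W\cdot\nabla f,\qquad\Lambda=\frac{tG-(n-1)W}n,\qquad b=1+\frac{t\|A\|}n. \]
Integration by parts on the group gives, for smooth $f$,
\begin{equation}\label{ibp}
\ee_t[\DD f]=-\ee_t[\Lambda f].
\end{equation}
Lemma \ref{decay} iterates \eqref{ibp} to show that the tilted laws of $W$ are smooth. The scheme is the usual one of Malliavin calculus; see \cite{AHMP} for a use of it in random matrix theory.

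\begin{lemma}\label{decay}
For all $t\ge0$ one has $\ee_t\Lambda^2\le Cb$. For a fixed integer $j\ge1$, all $t\ge0$, real $s\ne0$ and smooth $\Psi$,
\[ \big|\ee_t[\Psi e^{isW}]\big|\le Cb^C|s|^{-j}\max_{0\le k\le j}\sup|\DD^k\Psi|. \]
\end{lemma}

\begin{proof}
By \eqref{casimir}, $n\DD O=O(N^\tp-N)$. Hence $n^k\DD^kG$ is a combination of boundedly many traces of products of $k+2$ factors $N$ or $N^\tp$. Each such trace has modulus at most $n\|A\|^k$. With $g=G/n=\DD W$, it follows that for fixed $k\ge0$
\begin{equation}\label{det}
|\DD^kg|\le C(\|A\|/n)^k\le C,\qquad|\DD^{k+1}\Lambda|\le Cb.
\end{equation}
Taking $f=\Lambda^{2m-1}$ in \eqref{ibp} and using induction gives $\ee_t\Lambda^{2m}\le Cb^m$ for fixed $m$.

Next we bound the negative moments of $g$. Let $G_\epsilon=G+\epsilon$ with $\epsilon>0$. The divergence of $e^{tW}G_\epsilon^{-m}\nabla G$ has integral zero, so
\[ \ee_t\big[G_\epsilon^{-m}(\Delta G+t\nabla W\cdot\nabla G)\big]=m\,\ee_t\big[G_\epsilon^{-m-1}|\nabla G|^2\big]. \]
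By \eqref{gradG}, $|\nabla W\cdot\nabla G|\le4\|A\|G$ and $|\nabla G|^2\le16nG$. Together with \eqref{lapG}, this gives
\[ \big(2n(n-2)-16mn\big)\,\ee_tG_\epsilon^{-m}\le4nb\,\ee_tG_\epsilon^{1-m}. \]
For $n\ge16m+4$ the factor on the left is at least $n^2$. Iterating and letting $\epsilon\to0$, we obtain $\ee_tg^{-m}\le(4b)^m$.

Since $\DD e^{isW}=isg\,e^{isW}$, formula \eqref{ibp} gives
\[ \ee_t[\Psi e^{isW}]=\frac is\,\ee_t\big[e^{isW}(\DD+\Lambda)(\Psi/g)\big]. \]
We apply this $j$ times. The use of \eqref{ibp} for a smooth function divided by a power of $g$ is justified by replacing $g$ by $g+\epsilon$ and using dominated convergence. The final integrand is $e^{isW}\sum_{k\le j}Q_k\DD^k\Psi$, where each $Q_k$ is a universal polynomial in $1/g$, $\Lambda$ and the quantities in \eqref{det}. The moment bounds above complete the proof.
\end{proof}

In particular $W$ has a continuous density $f_A$. The next corollary expresses the even function $r_A=f_A/\phi$ through $R_A$.

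\begin{cor}\label{invert}
There is an absolute constant $C_0\ge1$ such that the following hold for $x\ge0$ and fixed $K$.
\begin{enumerate}
\item If $x\|A\|>4n$, then $r_A(x)\le1$.
\item If $x\|A\|\le4n$, then $r_A(x)\le C_0R_A(x)$, and
\begin{equation}\label{inv}
r_A(x)=\int_{|s|\le n^{1/10}}R_A(x+is)\phi(s)\,ds+\OO(n^{-K}).
\end{equation}
\end{enumerate}
\end{cor}

\begin{proof}
Fourier inversion for the law tilted by $t=x$ gives
\[ r_A(x)=\int_{\mathbb{R}}R_A(x+is)\phi(s)\,ds,\qquad|R_A(x+is)|e^{-s^2/2}=R_A(x)\,|\ee_xe^{isW}|. \]
Lemma \ref{decay} with $j=2$ yields $r_A(x)\le Cb^CR_A(x)$. In part 1, Lemma \ref{mono} gives $R_A(x)\le e^{-n(b-1)}$ with $b>5$, which suffices. In part 2 we have $b\le5$ and $R_A(x)\le1$, and \eqref{inv} follows by taking $j$ large.
\end{proof}

\section{Main results}\label{results}

We begin with the range not reached by Lemma \ref{expand}, in which $A$ is nearly orthogonal and $x$ is of order $n$. The proof applies Stein's identity for an eigenfunction of the Laplacian, as in \cite{Me2}, along each conjugacy class.

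\begin{lemma}\label{near}
Fix $L,K>0$. If $D\le L/n$ and $n/40\le x\le n$, then $r_A(x)\le1+Cn^{-K}$.
\end{lemma}

\begin{proof}
Let $\bar a=\Tr A/n$, $B=A-\bar aI$ and $\beta^2=\|B\|_2^2/n=1-\bar a^2$. Since $\|B\|_2^2\le\|A-I\|_2^2\le D$, we have $\beta^2\le L/n^2$. Also $\|A\|\le2$, so part 2 of Corollary \ref{invert} applies. Put $t=\bar ax$, so that $t=x+\OO(1/n)$.

Let $V$ be Haar distributed on $SO(n)$ and independent of $O$. Replacing $O$ by $VOV^\tp$ shows that $W$ has the law of $\bar aT+\xi$, where
\[ T=\Tr O,\qquad S=\tfrac12(O+O^\tp),\qquad\xi=\Tr(BVSV^\tp). \]
Hold $O$ fixed and write $\ee_V$ for the mean over $V$. As $\Tr B=0$, formula \eqref{casimir} gives $\Delta\xi=-2n\xi$ and $|\nabla\xi|^2=2\|[B,VSV^\tp]\|_2^2$ in the variable $V$. Therefore $\eta(z)=\ee_Ve^{z\xi}$ satisfies
\[ \eta'(z)=z\,\ee_V[\tau e^{z\xi}],\qquad\tau=\frac1n\|[B,VSV^\tp]\|_2^2\le4\beta^2. \]
In particular $\eta(u)\le e^{2\beta^2u^2}$ for real $u$, and so $r_A(x)\le C_0R_A(x)\le C_0e^{2L}R_I(t)$. By Lemma \ref{mono} and part 2 of Lemma \ref{trace}, there is $\sigma=\sigma(L)$ such that this is at most $1$ when $t\ge n/2+\sigma n^{1/3}$. From now on we assume $t\le n/2+\sigma n^{1/3}$.

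The function $V\mapsto\sqrt\tau$ is $4\beta$-Lipschitz for the Hilbert--Schmidt distance. A $1$-Lipschitz function on $SO(n)$ has variance at most $C/n$, by the logarithmic Sobolev inequality \cite[Theorem 5.16]{Me3}. Since $\sqrt\tau\le2\beta$, we get $\Var_V\tau\le C\beta^4/n$. Let $\bar\tau=\ee_V\tau$. For $|z|\le2n$ the product $\beta|z|$ is bounded, so by the Cauchy--Schwarz inequality the derivative of $\eta(z)e^{-\bar\tau z^2/2}$ is $\OO(\beta^2\sqrt n)$. Hence
\[ \eta(z)=e^{\bar\tau z^2/2}+\OO(\beta^2n^{3/2})\qquad(|z|\le2n). \]
Schur orthogonality on the space of traceless symmetric matrices gives
\[ \bar\tau=\ee_V\xi^2=\frac{2n\beta^2}{(n-1)(n+2)}\Big(\frac{n+\Tr O^2}2-\frac{T^2}n\Big)=\beta^2\Big(1-\frac{2x^2}{n^2}\Big)+\OO\Big(\frac{\beta^2\Theta}n\Big), \]
where $\Theta=1+|\Tr O^2|+|T-t|$. Put $\gamma=\exp(-\beta^2x^4/n^2)$. For $z=x+is$ with $|s|\le n^{1/10}$, all the exponents involved are bounded, and we obtain
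\begin{equation}\label{eta}
\eta(z)=\gamma e^{\beta^2z^2/2}+\OO\big(\beta^2(n^{3/2}+n\Theta)\big).
\end{equation}

We claim that $\ee[\Theta e^{tT}]\le Ce^{t^2/2}$. Lemma \ref{mono} gives $\ee[e^{\pm(T-t)}e^{tT}]\le e^{(t^2+1)/2}$, which handles $|T-t|$. With $\Lambda$ formed from the identity matrix and the tilt $t$, we have $t\Tr O^2=T-n(T-t)-n\Lambda$. Since $n/50\le t\le n$, the claim follows from Lemmas \ref{mono} and \ref{decay}.

Multiply \eqref{eta} by $e^{\bar azT-z^2/2}$ and average over $O$. This gives
\[ R_A(x+is)=\gamma R_I(t+i\bar as)+\OO\big(\beta^2n^{3/2}e^{s^2/2}\big). \]
Now \eqref{inv} and part 3 of Lemma \ref{trace} yield $r_A(x)\le\gamma+C\beta^2n^{8/5}+Cn^{-K}$. As $\gamma\le1-c\beta^2n^2$, the lemma follows.
\end{proof}

Theorem \ref{ratio} bounds the density ratio on the whole line. We write $H_k$ for the monic Hermite polynomials, so that $H_k(x)=\ee(x+iZ)^k$ and $H_4(x)=x^4-6x^2+3$.

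\begin{theorem}\label{ratio}
Fix $K>0$. For all sufficiently large $n$, uniformly over $A$ with $\Tr(AA^\tp)=n$:
\begin{enumerate}
\item $r_A(x)=1-\frac\kappa{24}H_4(x)+\OO\big(\kappa(1+x^8)/n+n^{-K}\big)$ for $|x|\le n^{1/10}$;
\item $r_A(x)\le1+Cn^{-K}$ for $|x|\ge3$;
\item $\sup_xr_A(x)=1+\frac\kappa4+\OO(\kappa/n+n^{-K})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 of Lemma \ref{coef} gives $\rho_3(Y)=\OO(D^{3/2}n^{-5})=\OO(\kappa/n)$. Inserting \eqref{taylor} with $m=4$ in \eqref{inv} proves part 1. Since the minimum of $H_4$ is $H_4(\sqrt3)=-6$, part 3 follows from parts 1 and 2.

For part 2 we may assume that $3\le x\le n$ and, by Corollary \ref{invert}, that $x\|A\|\le4n$. Choose $L$ with $e^{-L/24}=1/(2C_0)$, and let $x_0=\min(x,n/40)$. There are three cases.

Suppose first that $\kappa x_0^4\ge L$. Then \eqref{quartic} applies at the point $(L/\kappa)^{1/4}\le x_0$. By Lemma \ref{mono},
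\[ r_A(x)\le C_0R_A(x)\le C_0\big(e^{-L/24}+o(1)\big)\le1. \]

Suppose next that $\kappa x_0^4<L$ and $x>n/40$. Then $D\le C/n$, and Lemma \ref{near} applies.

Suppose finally that $\kappa x^4<L$ and $x\le n/40$. For $z=x+is$ with $|s|\le n^{1/10}$ we have $\kappa|z|^4\le8L+1$ and
\[ \kappa|z^4-x^4|\le C\kappa(x^3|s|+s^4)\le C(\kappa^{1/4}|s|+\kappa s^4)=o(1). \]
Insert \eqref{quartic} in \eqref{inv}, and expand $e^{-\kappa(z^4-x^4)/24}$ to first order. The remainder integrates to $\OO(\kappa^2x^6)=o(1)\kappa x^4$. Hence
\[ r_A(x)=e^{-\kappa x^4/24}\Big(1+\frac{\kappa(6x^2-3)}{24}\Big)+o(1)\,\kappa x^4+\OO(n^{-K}). \]
For $x\ge3$ we have $6x^2\le\frac23x^4$. So the main term is at most $e^{-\kappa x^4/72}\le1-c\kappa x^4$, and this absorbs the term $o(1)\kappa x^4$.
\end{proof}

An asymptotic formula cannot identify the exact maximizer. For that we need an error term which vanishes as $A$ approaches rank one. Let a star denote quantities attached to $A_*=\mathrm{diag}(\sqrt n,0,\dots,0)$. Thus $\kappa_*=6/(n+2)$, and we put $\theta=\kappa/\kappa_*\in[0,1]$.

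\begin{lemma}\label{rankone}
For all real $x$,
\[ \big|f_A(x)-\phi(x)-\theta\big(f_*(x)-\phi(x)\big)\big|\le\frac{C(1-\theta)}{n^2(1+|x|)^{12}}. \]
\end{lemma}

\begin{proof}
Let $g_A=\phi\sum_{k<96}\rho_k(Y)H_{2k}/(2^kk!)$. We invert the characteristic function of $W$, using \eqref{taylor} for $|s|\le n^{1/10}$ and Lemma \ref{decay} with $t=0$ elsewhere. This gives
\begin{equation}\label{edge}
\sup_x|f_A(x)-g_A(x)|\le Cn^{-48}.
\end{equation}

Write $A=A_{\psi_0}$, where $A_\psi=(\sqrt n\cos\psi)\oplus(\sin\psi)A'$, the matrix $A'$ is diagonal with $\|A'\|_2^2=n$, and $0\le\psi_0\le\pi/2$. Since $\Tr X^2\le na_1^2$,
\begin{equation}\label{angle}
1-\theta=\frac{n^2-\Tr X^2}{n(n-1)}\ge\frac{n-a_1^2}n=\sin^2\psi_0.
\end{equation}
For a given $x$ put $u(\psi)=f_{A_\psi}(x)-g_{A_\psi}(x)$, $\psi\in\mathbb{R}$. This function is even, and $|u|\le Cn^{-48}$ by \eqref{edge}.

We next show that $|u'''|\le Cn^3$. The third derivative in $\psi$ of $\ee e^{is\Tr(A_\psi O)}$ is a combination of terms $s^k\ee[\Psi e^{is\Tr(A_\psi O)}]$ with $k\le3$. Here $\Psi$ is a product of $k$ functions $\Tr(\tilde AO)$ with $\|\tilde A\|_2^2=n$. The formula $n\DD O=O(N^\tp-N)$ shows that $|\DD^l\Psi|\le Cn^3$ for $l\le5$. Lemma \ref{decay} with $j=5$ and Fourier inversion now give $|\partial_\psi^3f_{A_\psi}(x)|\le Cn^3$. Also $g_{A_\psi}(x)$ is a bounded trigonometric polynomial in $\psi$ of bounded degree, so its third derivative is bounded.

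By the Landau--Kolmogorov inequality,
\[ \sup|u''|\le C(\sup|u|)^{1/3}(\sup|u'''|)^{2/3}\le Cn^{-14}. \]
Since $u'(0)=0$, it follows from \eqref{angle} that
\begin{equation}\label{diff}
\sup_x|(f_A-f_*)-(g_A-g_*)|\le C(1-\theta)n^{-14}.
\end{equation}

It remains to compare $g_A$ with $g_*$. By \eqref{angle}, $\|Y-Y_*\|_1=2(n-a_1^2)\le2n(1-\theta)$. For $j\ge2$ we thus have $|p_j(Y)|\le n^j$ and $|p_j(Y)-p_j(Y_*)|\le2jn^j(1-\theta)$. Let $3\le k<96$, and let $\nu$ be a partition of $k$ with no part $1$. Then $k-\ell(\nu)\ge2$, so $c_\nu=\OO(n^{-k-2})$ by Lemma \ref{coef}. Hence $\rho_k(Y_*)=\OO(n^{-2})$ and $\rho_k(Y)-\rho_k(Y_*)=\OO((1-\theta)n^{-2})$, and therefore
\[ \rho_k(Y)-\theta\rho_k(Y_*)=\OO\big((1-\theta)n^{-2}\big). \]
For $k=1,2$ the left side is zero. This proves the stated inequality with $g_A,g_*$ in place of $f_A,f_*$. For $|x|\le n$ the lemma now follows from \eqref{diff} and from \eqref{edge} applied to $A_*$. For $|x|>n$ the left side of the lemma is just $(1-\theta)\phi(x)$.
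\end{proof}

We come to the main theorem.

\begin{theorem}\label{main}
There is an absolute constant $n_0$ such that the following hold for all $n\ge n_0$ and all real $n\times n$ matrices $A$ with $\Tr(AA^\tp)=n$.
\begin{enumerate}
\item The continuous density $f_A$ of $W=\Tr(AO)$ satisfies $\sup_xf_A(x)/\phi(x)\le\omega_n$. In particular $\pp(W\in E)\le\omega_n\pp(Z\in E)$ for every Borel set $E$.
\item $d_{TV}(W,Z)\le\delta_n=d_{TV}(\sqrt n\,O_{11},Z)$.
\end{enumerate}
The supremum in part 1 equals $\omega_n$ if and only if $A$ has rank one, and the same is true of equality in part 2. Moreover
\[ \omega_n=1+\frac3{2n}+\OO(n^{-2}),\qquad\delta_n=\frac{\ee|H_4(Z)|}{8n}+\OO(n^{-2}). \]
\end{theorem}

\begin{proof}
The density of $\sqrt n\,O_{11}$ is
\[ f_*(x)=\frac{\Gamma(\frac n2)}{\sqrt{\pi n}\,\Gamma(\frac{n-1}2)}\Big(1-\frac{x^2}n\Big)_+^{\frac{n-3}2}. \]
The ratio $r_*=f_*/\phi$ is largest at $x^2=3$, where it equals $\omega_n$. The expansions of $\omega_n$ and of $\delta_n=\frac12\int|r_*-1|\phi$ follow from Theorem \ref{ratio} with $\kappa=\kappa_*$.

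Suppose that $A$ does not have rank one, so that $\theta<1$. For $|x|\ge3$, Theorem \ref{ratio} gives $r_A(x)\le1+Cn^{-2}<\omega_n$. For $|x|\le3$, Lemma \ref{rankone} gives
\[ r_A(x)\le1+\theta(\omega_n-1)+\frac{C(1-\theta)}{n^2}=\omega_n-(1-\theta)\Big(\omega_n-1-\frac C{n^2}\Big). \]
Integrating the bound of Lemma \ref{rankone} gives likewise
\[ d_{TV}(W,Z)\le\delta_n-(1-\theta)\Big(\delta_n-\frac C{n^2}\Big). \]
In both displays the last factor is positive once $n$ exceeds an absolute constant.
\end{proof}

Since the ratio $r_A$ is bounded, the entropic distances can now be read off. For $\alpha>1$ the R\'enyi divergence is $d_\alpha(W\|Z)=\frac1{\alpha-1}\log\int r_A^\alpha\phi$, and $d_1(W\|Z)=\int(r_A\log r_A)\phi$ is the relative entropy.

\begin{cor}\label{renyi}
Fix $\alpha\ge1$ and $K>0$. For all sufficiently large $n$, uniformly over $A$ with $\Tr(AA^\tp)=n$,
\[ d_\alpha(W\|Z)=\frac{\alpha\kappa^2}{48}+\OO\Big(\frac{\kappa^2}n+n^{-K}\Big). \]
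If $\alpha>1$ and $n$ is large enough in terms of $\alpha$, the maximum over $A$ is attained exactly at the matrices of rank one.
\end{cor}

\begin{proof}
Let $F(y)=(y^\alpha-1-\alpha(y-1))/(\alpha-1)$, or $F(y)=y\log y-y+1$ if $\alpha=1$, and put $I_A=\int F(r_A)\phi$. Then $d_\alpha(W\|Z)$ is a strictly increasing function of $I_A$, and equals $I_A+\OO(I_A^2)$. By Theorem \ref{main}, $0\le r_A\le2$, and on $[0,2]$ we have $F(y)=\frac\alpha2(y-1)^2+\OO(|y-1|^3)$. The expansion follows from part 1 of Theorem \ref{ratio} and $\ee H_4(Z)^2=24$.

If $\alpha>1$, then $|F'(y)|\le C|y-1|$ on $[0,2]$. Also $|r_A(x)-1|\le C(1+|x|)^{10}/n$ for all $A$ and $x$, by Theorem \ref{ratio}. Lemma \ref{rankone} and the convexity of $F$ give
\[ I_A\le\int F\big(1+\theta(r_*-1)\big)\phi+\frac{C(1-\theta)}{n^3}\le\theta I_*+\frac{C(1-\theta)}{n^3}. \]
Since $I_*\ge cn^{-2}$, this is less than $I_*$ when $\theta<1$.
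\end{proof}

\begin{remark}
Theorem \ref{main} says nothing for $n<n_0$. In that range one can still halve the constant of \cite{FR}, by an elementary property of Stein's equation $f'-xf=h-\ee h(Z)$. Let $\Phi$ be the normal distribution function. The bounded solution satisfies
\[ f'(x)=h(x)-\Big(1-\frac{x(1-\Phi(x))}{\phi(x)}\Big)\int_{-\infty}^xh\phi-\Big(1+\frac{x\Phi(x)}{\phi(x)}\Big)\int_x^\infty h\phi. \]
Both coefficients are nonnegative by Mills' inequality, and $f'=0$ when $h=1$. So $|f'|\le1$ whenever $0\le h\le1$. Using this in place of the bound $2$ in the final proof of \cite{FR} gives $d_{TV}(W,Z)\le\sqrt2/(n-1)$ for every $n\ge4$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHMP} Angst, J., Herry, R., Malicet, D. and Poly, G., Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles, arXiv:2403.17211 (2024).

\bibitem{BR} Baik, J. and Rains, E. M., The asymptotics of monotone subsequences of involutions, {\it Duke Math. J.} {\bf 109} (2001), 205--281.

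\bibitem{BE} Basor, E. L. and Ehrhardt, T., Determinant computations for some classes of Toeplitz--Hankel matrices, {\it Oper. Matrices} {\bf 3} (2009), 167--186.

\bibitem{Bi} Bingham, C., An identity involving partitional generalized binomial coefficients, {\it J. Multivariate Anal.} {\bf 4} (1974), 210--223.

\bibitem{BCG} Bobkov, S. G., Chistyakov, G. P. and G\"otze, F., R\'enyi divergence and the central limit theorem, {\it Ann. Probab.} {\bf 47} (2019), 270--323.

\bibitem{BG} Bobkov, S. G. and G\"otze, F., Central limit theorem for R\'enyi divergence of infinite order, arXiv:2402.02259 (2024).

\bibitem{CJ} Courteaut, K. and Johansson, K., Multivariate normal approximation for traces of orthogonal and symplectic matrices, arXiv:2103.03791 (2021).

\bibitem{CJL} Courteaut, K., Johansson, K. and Lambert, G., From Berry--Esseen to super-exponential, arXiv:2204.03282 (2022).

\bibitem{DDN} D'Aristotile, A., Diaconis, P. and Newman, C., Brownian motion and the classical groups, IMS Lecture Notes Monogr. Ser. {\bf 41} (2003), 97--116.

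\bibitem{DF} Diaconis, P. and Freedman, D., A dozen de Finetti-style results in search of a theory, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 23} (1987), 397--423.

\bibitem{FR} Fulman, J. and R\"ollin, A., Stein's method, heat kernel, and linear functions on the orthogonal groups, arXiv:1109.2975 (2011).

\bibitem{GW} Gross, D. J. and Witten, E., Possible third-order phase transition in the large-$N$ lattice gauge theory, {\it Phys. Rev. D} {\bf 21} (1980), 446--453.

\bibitem{Ir} Irfan, A., On trace averages and sharp asymptotics for powers of Haar-unitary matrices, arXiv:2610.32570 (2026).

\bibitem{J} Johansson, K., On random matrices from the compact classical groups, {\it Ann. of Math.} {\bf 145} (1997), 519--545.

\bibitem{KMS} Keating, J. P., Mezzadri, F. and Singphu, B., Rate of convergence of linear functions on the unitary group, {\it J. Phys. A} {\bf 44} (2011), 035204.

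\bibitem{Ke} Kerov, S. V., Anisotropic Young diagrams and Jack symmetric functions, {\it Funct. Anal. Appl.} {\bf 34} (2000), 41--51.

\bibitem{Kh} Khokhlov, V. I., The uniform distribution on a sphere in $R^s$. I. Properties of projections, {\it Theory Probab. Appl.} {\bf 50} (2006), 386--399.

\bibitem{Mac} Macdonald, I. G., {\it Symmetric functions and Hall polynomials}, second edition, Oxford University Press, 1995.

\bibitem{MN} McSwiggen, C. and Novak, J., Majorization and spherical functions, arXiv:2006.08541 (2020).

\bibitem{Me} Meckes, E., Linear functions on the classical matrix groups, {\it Trans. Amer. Math. Soc.} {\bf 360} (2008), 5355--5366.

\bibitem{Me2} Meckes, E., On the approximate normality of eigenfunctions of the Laplacian, {\it Trans. Amer. Math. Soc.} {\bf 361} (2009), 5377--5399.

\bibitem{Me3} Meckes, E., {\it The random matrix theory of the classical compact groups}, Cambridge University Press, 2019.

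\bibitem{Mu} Muirhead, R. J., {\it Aspects of multivariate statistical theory}, Wiley, 1982.

\bibitem{Sra} Sra, S., On inequalities for normalized Schur functions, arXiv:1502.04753 (2015).

\bibitem{Sta} Stanley, R. P., Some combinatorial properties of Jack symmetric functions, {\it Adv. Math.} {\bf 77} (1989), 76--115.

\bibitem{St} Stein, C., The accuracy of the normal approximation to the distribution of the traces of powers of random orthogonal matrices, Technical Report 470, Department of Statistics, Stanford University, 1995.

\end{thebibliography}
\end{document}
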